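# A sharp dimension threshold for design adaptation in pointwise Hölder regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In random design nonparametric regression, ridging protects local polynomial estimators against accidental gaps and clusters among the design points. This paper determines when such accidents can be fully repaired. Call an estimator design adaptive if, without being given the design distribution, it attains for every such distribution, up to a constant factor, the minimax risk available when the distribution is known. The risk is the mean-square error at a point, the errors are Gaussian, and the regression function lies in a Hölder ball of known smoothness $s$ on $\mathbb R^d$. It is shown that a design adaptive estimator exists if and only if $s\le1$ or $d\le 2s+1$. In that range, a ridge regression estimator built from coupled local polynomials is design adaptive at every point and sample size. Its constant depends only on $s$, $d$, the radius of the ball and the error variance. Outside that range, every estimator loses a power of the sample size $n$, along a subsequence, for some fixed design with a bounded density. In the local linear case $s=2$, design adaptation is therefore possible exactly when $d\le5$. For $s=2$ and $d\ge6$, the smallest worst-case ratio of risks has order between $n^{(d-5)/(3d+1)}$ and $n^{(d-5)/(3d-3)}$.

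*MSC:* 62G08; 62C20; 62J07

*Keywords:* Design adaptation; Finite-sample behavior; Local polynomial estimator; Minimax risk; Ridge regression; Sparse design

## 1. Introduction

Much of the appeal of the local linear estimator comes from its behavior under an unknown design. Fan (1992, 1993) shows that it has high asymptotic minimax efficiency for continuous positive design densities, although its weights involve no estimate of the density.

However, the observed design points may be much worse placed than their distribution suggests. Seifert and Gasser (1996) show that gaps and clusters can make the variance arbitrarily large, and they propose ridging as a remedy. A related shrinkage method is studied by Hall and Marron (1997). Deng et al. (2001) bound the finite-sample bias and variance of the local linear ridge regression estimator. They also prove that suitable ridge parameters recover the ideal asymptotic mean-square error, for a positive Lipschitz design density on an interval.

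The purpose of this article is to find out how far such a repair can go. We ask whether one estimator can perform, under *every* design distribution, as well as the best estimator constructed for that distribution, up to a constant factor.

Earlier results of this kind restrict the design or use a different function class. Gaïffas (2005) treats univariate densities that degenerate regularly at a point, and Bickel and Li (2007) treat designs on smooth manifolds. Schmidt-Hieber and Zamolodtchikov (2024) and Zamolodtchikov (2026) treat smoothness at most one, under doubling or local mass conditions. Pathak et al. (2024) allow general designs, with ellipsoids in place of Hölder balls. The distribution-free rates in Györfi et al. (2002) are those of the least favorable design. In the other direction, an unknown rough design is known to hinder the estimation of quantities such as treatment effects and error variances; see Robins and Ritov (1997), Robins et al. (2009) and Aronow and Lopatto (2026).

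Section 3 answers the question for pointwise mean-square error over a Hölder ball of known smoothness $s$ on $\mathbb R^d$, with Gaussian errors. If $s\le1$ or $d\le2s+1$, a ridge regression estimator matches the benchmark with no condition on the design. If $s>1$ and $d>2s+1$, no estimator does, and the worst-case loss is a power of $n$. To our knowledge this threshold is new. It lies one dimension beyond the familiar boundary $d=2s$ of empirical process theory, and the critical dimension belongs to the positive side.

The model and the estimator are given in Section 2, and the theorems in Section 3. Section 4 illustrates the local linear case. Complete proofs are in the appendix.

## 2. Regression settings and estimators

The observations follow the model
$$Y_j=m(X_j)+\varepsilon_j,\qquad j=1,\dots,n, \tag{1}$$
with $X_j\in\mathbb R^d$. The aim is to estimate $m(x)$ at a given point $x$.

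For $s>0$, write $s=p+\alpha$, where $p$ is an integer and $0<\alpha\le1$. Let $\nabla^jg$ be the $j$th derivative tensor of $g$, measured in operator norm. Set
$$[g]_s=\sup_{y\ne z}\frac{|\nabla^pg(y)-\nabla^pg(z)|}{|y-z|^\alpha},\qquad 
\|g\|=\max\Big\{[g]_s,\ \max_{0\le j\le p}\sup_z|\nabla^jg(z)|\Big\}.$$

We now formulate the estimator. Let $z_0=x,z_1,z_2,\dots$ be the distinct points among $x,X_1,\dots,X_n$. Attach to each $z_a$ a polynomial $q_a$ of degree at most $p$, and write $q_{[j]}$ for the polynomial attached to $X_j$. Consider the finite family of linear functionals $\Lambda$ of $q=(q_a)$ given by
$$\partial^\beta q_a(z_a)\quad\text{and}\quad \frac{\partial^\beta(q_a-q_b)(z_a)}{|z_a-z_b|^{s-|\beta|}},\qquad |\beta|\le p,\ a\ne b. \tag{2}$$
Given ridge parameters $\lambda_\Lambda>0$ with sum one, let $\hat q$ minimize
$$\sum_{j=1}^n\{Y_j-q_{[j]}(X_j)\}^2+\sum_\Lambda\lambda_\Lambda\Lambda(q)^2, \tag{3}$$
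and take $\hat m(x)=\hat q_0(x)$. For $s=2$, the first functionals in (2) shrink local intercepts and slopes toward zero, as in Seifert and Gasser (1996). The others shrink the local fits toward one another.

To select the ridge parameters, put
$$G_\lambda(q)=\sum_jq_{[j]}(X_j)^2+\sum_\Lambda\lambda_\Lambda\Lambda(q)^2,\qquad V(\lambda)=\max_{q\ne0}\frac{q_0(x)^2}{G_\lambda(q)}.$$
The function $V$ is convex. Use any measurable choice of $\lambda$ with $V(\lambda)\le2\inf V$. The resulting $\hat m(x)$ is linear in the responses, with weights depending only on $s$, $x$ and the design points.

This is a ridge form of conditionally minimax linear estimation, an idea developed by Sacks and Ylvisaker (1978), Donoho (1994) and Imbens and Wager (2019). Our contribution concerns its unconditional risk.

## 3. Results

The following assumptions are used throughout.

(A1) The regression function satisfies $\|m\|\le L$, where $0<L<\infty$.

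(A2) The errors are independent $N(0,\sigma^2)$ variables, with $0<\sigma<\infty$, and are independent of the design points.

(A3) The design points are independent, with an arbitrary common Borel distribution $P$ on $\mathbb R^d$.

For an estimator $\tilde m$ of $m(x)$, define
$$r_n(\tilde m;P,x)=\sup_{\|m\|\le L}E_{P,m}\{\tilde m-m(x)\}^2,\qquad R_n(P,x)=\inf_{\tilde m}r_n(\tilde m;P,x).$$
The infimum is taken separately for each $P$, so $R_n(P,x)$ is the minimax risk when $P$ is known. A sequence of estimators not depending on $P$ is *design adaptive* if $r_n/R_n$ is bounded uniformly in $n$ and $P$. Below, $c$ and $C$ are positive constants depending only on $s,d,L,\sigma$.

**Theorem 3.1.** *Suppose that* (A1)–(A3) *hold, and that $s\le1$ or $d\le2s+1$. Then*
$$r_n(\hat m;P,x)\le C\,R_n(P,x) \tag{4}$$
*for every $n\ge1$, every $P$ and every $x\in\mathbb R^d$.*

For the remaining cases, put $\gamma=\min(s-1,1)$ and
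$$\zeta_-=\frac{\gamma(d-1-2s)}{(d-1)(s+\gamma)+2s\gamma},\qquad \zeta_+=\frac{(s-1)(d-1-2s)}{(d-1)(2s-1)}.$$

**Theorem 3.2.** *Suppose that* (A1)–(A3) *hold, and that $s>1$ and $d>2s+1$. Fix $x\in\mathbb R^d$.*

(a) *For every $n$ and $P$, we have $r_n(\hat m;P,x)\le Cn^{\zeta_+}R_n(P,x)$.*

(b) *For all sufficiently large $n$ and every estimator $\tilde m$, there is a $P$ having a density such that $r_n(\tilde m;P,x)\ge cn^{\zeta_-}R_n(P,x)$.*

(c) *For every sequence of estimators $\tilde m_n$, there is a single $P$, with a bounded density and compact support containing $x$, such that*
$$\limsup_{n\to\infty}\ n^{-\zeta_-/(d+2)}\,\frac{r_n(\tilde m_n;P,x)}{R_n(P,x)}=\infty. \tag{5}$$

*The estimators in* (b) *and* (c) *may be nonlinear and may depend on $s$, $L$ and $\sigma$.*

Together, the theorems show that design adaptation is possible if and only if $s\le1$ or $d\le2s+1$. Some remarks follow.

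**Remark 3.1** (*The underlying inequality*). For a finite measure $\mu$, define the modulus of continuity, as in Donoho (1994), by
$$\omega(x;\mu)=\sup\Big\{g(x):\ \|g\|\le1,\ \int g^2\,d\mu\le1\Big\}.$$
Standard arguments show that $R_n(P,x)$ has the order of $\omega(x;nP)^2$. The substance of Theorem 3.1 is the inequality
$$E\,\omega\Big(x;\sum_{j=1}^n\delta_{X_j}\Big)^2\le C(s,d)\,\omega(x;nP)^2. \tag{6}$$
It holds for all $n$ and $P$ exactly in the range of that theorem.

**Remark 3.2** (*Why the threshold involves $d-1$*). Shrink a window around $x$ until the modulus of the restricted design has grown by a large fixed factor. There is then a function which is nearly polynomial on the window and small in mean square under the design. Random gaps in the sample matter only near its zero set, which has dimension at most $d-1$. Gaps of size $h$ contribute at most of order $h^{2s}h^{-(d-1)}$, and this is summable over dyadic $h$ when $d<2s+1$. When $d=2s+1$, we show that gaps of different sizes must occupy essentially different parts of a set of finite surface measure.

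**Remark 3.3** (*Conditioning on the design*). Given the design points, the minimax risk has the order of $\omega(x;\sum_j\delta_{X_j})^2$. In the range of Theorem 3.1, its expectation is therefore at most $CR_n(P,x)$. Outside that range, it can exceed $R_n(P,x)$ by a power of $n$, although the design is ancillary for $m$. For other conflicts with conditioning, see Brown (1990) and Robins and Ritov (1997).

**Remark 3.4** (*Unlabelled observations*). Additional independent draws from $P$ can be simulated when $P$ is known. Hence, in the range of Theorem 3.1, no number of them reduces the maximum risk by more than a constant factor relative to $\hat m$, whatever the design distribution.

**Remark 3.5** (*Limitations*). The smoothness $s$ is assumed known, and the constants are not optimized. Theorem 3.1 concerns the coupled estimator (3); no such claim is made for a single local fit with a fixed kernel. The exact exponent of the loss, between $\zeta_-$ and $\zeta_+$, remains open.

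## 4. An illustration

Take $s=2$. The designs used for Theorem 3.2 put half their mass near one point close to $x$. The rest lies on many sites, each consisting of two nearby locations on opposite sides of a hyperplane. To extrapolate to $x$, one needs the slope across the hyperplane.

If $P$ is known, the observations can be weighted so that the two sides of each site balance in expectation. If $P$ is unknown, a site observed only once may carry no information about the slope. The difficulty can be overcome by pooling neighboring sites when $d\le5$. When $d\ge6$, the sites can be far enough apart to prevent this. Table 1 gives the resulting bounds.

*Table 1. Bounds on the exponent of $n$ in $\inf_{\tilde m}\sup_P r_n/R_n$ for $s=2$.*

| $d$ | $\le5$ | 6 | 8 | 10 | 20 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Lower | 0 | 1/19 | 3/25 | 5/31 | 15/61 | 1/3 |
| Upper | 0 | 1/15 | 3/21 | 5/27 | 15/57 | 1/3 |

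## Appendix: Proofs

Write $\mu(f)=\int f\,d\mu$ and $\|g\|_\mu^2=\mu(g^2)$. Put $\nu=\sum_j\delta_{X_j}$ and $\bar\omega=\omega(x;nP)$. Let $B(z,r)$ denote a closed ball, and let $D$ be the dimension of the polynomials of degree at most $p$. Except in statements about risks or estimators, constants depend only on $s$ and $d$.

Fix a smooth $\phi$ with $0\le\phi\le1$, equal to one on $B(0,1/2)$ and zero outside $B(0,1)$. Put $\phi_r(z)=\phi\{(z-x)/r\}$, and let $\phi_0$ be the indicator of $\{x\}$. Set
$$M_g(z,h)=\max_{0\le j\le p}h^j|\nabla^jg(z)|.$$
Taylor's theorem and the product rule give
$$\|g\phi_r\|\le C\{[g]_s+r^{-s}M_g(x,r)\},\qquad 0<r\le1. \tag{A.1}$$

We also use the following duality. If $|g(z)|\le a\|g\|+b\|g\|_\mu$ for all $g$, then there is a $w\in L^2(\mu)$ such that
$$\|w\|_\mu\le b,\qquad |g(z)-\mu(gw)|\le a\|g\|\quad\text{for all }g. \tag{A.2}$$
To see this, use the Hahn–Banach theorem to extend $(g,g)\mapsto g(z)$ to all pairs $(g,f)$, under the seminorm $a\|g\|+b\|f\|_\mu$.

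**Lemma A.1.** *For all $s,d,n,P,x$,*
$$c\bar\omega^2\le R_n(P,x)\le C\bar\omega^2,\qquad r_n(\hat m;P,x)\le CE\,\omega(x;\nu)^2.$$

**Proof.** Let $\|g\|\le1$ and $nP(g^2)\le1$. The data distributions under $m=\pm\min(L,\sigma/2)g$ have Kullback–Leibler divergence at most $1/2$. The two-point bound gives $R_n\ge cg(x)^2$, and hence $R_n\ge c\bar\omega^2$.

Next, apply (A.2) with $\mu=nP$, $z=x$ and $a=b=\bar\omega$. The estimator $\sum_jw(X_j)Y_j$ has absolute bias at most $L\bar\omega$ and variance at most $(L^2+\sigma^2)\bar\omega^2$. This bounds $R_n$ above.

For the last assertion, condition on the design. Let $q^*$ represent $q\mapsto q_0(x)$ in the inner product of $G_\lambda$. The weights of $\hat m$ are $q^*_{[j]}(X_j)$, so its variance is at most $\sigma^2G_\lambda(q^*)=\sigma^2V(\lambda)$.

With noiseless responses, the Taylor polynomials $q^m$ of $m$ give (3) a value at most $CL^2$. The minimizer $q'$ thus satisfies $G_\lambda(q'-q^m)\le CL^2$. Hence the squared bias is at most $CL^2V(\lambda)$.

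The minimax theorem, applied on the simplex of ridge parameters, gives
$$\sup_\lambda V(\lambda)^{-1}=\inf_{q_0(x)=1}\Big\{\sum_jq_{[j]}(X_j)^2+\max_\Lambda\Lambda(q)^2\Big\}.$$
Restricting to positive parameters does not change the supremum, as is seen by mixing with uniform weights. By Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4), every $q$ is the family of Taylor polynomials of a function $g$ with $\|g\|\le C(s,d)\max_\Lambda|\Lambda(q)|$. The right side is therefore at least $c\,\omega(x;\nu)^{-2}$. □

The modulus is unchanged when $\mathbb R$ is embedded as an axis of $\mathbb R^2$, and $d=2$ always lies in the range of Theorem 3.1. We may thus assume $d\ge2$.

For $0\le r\le1$, put $\mu_r=\phi_r^2\,nP$. With $r$ fixed and $\mu=\mu_r$, define
$$e_K(z)=\sup_{\|g\|\le1}\{g(z)-K^{-1/2}\|g\|_\mu\},\qquad K\ge1.$$
This function is continuous and takes values in $[0,1]$. By (A.2), it bounds the bias achievable at $z$ by population weights of squared norm at most $1/K$.

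The next lemma transfers population weights to the sample. Its proof corrects residuals on successive fresh batches, in the manner of Gross (2011) and Krieg (2019).

**Lemma A.2.** *Suppose that $\mu(e_K^2)\le ZK$ for all $K\ge1$, where $Z\ge1$. Let $\mathcal G=\{g:\|g\|\le1,\ \nu(g^2)\le1\}$. Then, for every nonrandom $w\in L^2(\mu)$,*
$$E\sup_{g\in\mathcal G}\mu(gw)^2\le CZ\|w\|_\mu^2.$$

**Proof.** Put $J=\lfloor\log_2n\rfloor$. Take disjoint batches of $n_j=\lfloor n2^{-j}\rfloor$ design points, for $1\le j\le J$, so that $n/n_j\le2^{j+1}$. Set $K_j=2^{j+5}$ and $\tilde e_j=e_{K_j}+n^{-1/2}$. Then $\tilde e_j\le2$ and $\mu(\tilde e_j^2)\le CZ2^j$.

By (A.2), there are functions $k_{j,z}$ with
$$\|k_{j,z}\|_\mu^2\le K_j^{-1},\qquad |g(z)-\mu(gk_{j,z})|\le\tilde e_j(z)\|g\|.$$
Equicontinuity of the unit ball and the added term $n^{-1/2}$ allow us to take $z\mapsto k_{j,z}$ Borel and finitely valued on $B(x,1)$.

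Starting from $w_1=w$, define
$$\pi_j=\frac n{n_j}\sum_{i\in\text{batch }j}\phi_r(X_i)^2w_j(X_i)\delta_{X_i},\qquad w_{j+1}=\int k_{j,z}\,d(w_j\mu-\pi_j)(z).$$
Given the earlier batches, $\pi_j$ has mean $w_j\mu$. Thus $w_{j+1}$ is a sum of conditionally independent centered elements of $L^2(\mu)$, and
$$E\|w_{j+1}\|_\mu^2\le\frac{n}{n_jK_j}E\|w_j\|_\mu^2\le\frac1{16}E\|w_j\|_\mu^2. \tag{A.3}$$

For every $g$,
$$\mu(gw_j)-\mu(gw_{j+1})=\pi_j(g)+\int\{g(z)-\mu(gk_{j,z})\}\,d(w_j\mu-\pi_j)(z).$$
Let $W_j$ be the Euclidean norm of the $n_j$ coefficients defining $\pi_j$. For $g\in\mathcal G$, the right side is bounded in absolute value by
$$U_j=W_j+\mu(\tilde e_j|w_j|)+|\pi_j|(\tilde e_j).$$
Given the earlier batches, $W_j^2$ has mean at most $2^{j+1}\|w_j\|_\mu^2$. The last term has second moment at most
$$\mu(\tilde e_j|w_j|)^2+2^{j+1}\mu(\tilde e_j^2w_j^2)\le CZ2^j\|w_j\|_\mu^2.$$
By (A.3), $EU_j^2\le CZ8^{-j}\|w\|_\mu^2$.

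Finally, $\mu(gw_{J+1})^2\le n\|w_{J+1}\|_\mu^2$, whose mean is at most $n16^{-J}\|w\|_\mu^2\le2\|w\|_\mu^2$. Sum over $j$ and apply Minkowski's inequality. □

We now choose the window. Put $\omega_r=\omega(x;\mu_r)$. By dominated convergence, $\mu_r$ is continuous in total variation on $[0,1]$. Since $\|g\|\le1$ implies $|g|\le1$, the function $\omega_r$ is also continuous. By (A.1), $\omega_1\le C\bar\omega$. For a sufficiently large constant $C_*=C_*(s,d)$, define
$$r_*=\min\{r\in[0,1]:\omega_r\le C_*\bar\omega\}.$$
Then $\omega_r\ge C_*\bar\omega$ whenever $0<r\le r_*$.

The following lemma is the main step. Its third step is related to the treatment of zero sets by Bär (1999). Its fourth uses flatness numbers like those of Jones (1990), and the cone-splitting idea found in Cheeger et al. (2015). No result from those papers is needed.

**Lemma A.3.** *For $0\le r\le r_*$ and $K\ge1$, we have $\mu_r(e_K^2)\le CKZ_r$, where*
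$$Z_r=\begin{cases}1,& s\le1\ \text{or}\ d\le2s+1,\\ 1+r^{2s}n^{1-2s/(d-1)},&\text{otherwise.}\end{cases}$$

**Proof.** If $r=0$, then $\mu$ is concentrated at $x$, and $e_K(x)=0$ if its mass exceeds $K$. The assertion follows. Assume from now on that $r>0$.

*Step 1. A nearly polynomial function.* Choose $u$ with $\|u\|\le1$, $\mu(u^2)\le1$ and $u(x)\ge C_*\bar\omega/2$. Since $nP\{(u\phi_r)^2\}\le1$, the definition of $\bar\omega$ forces $\|u\phi_r\|\ge C_*/2$. By (A.1), for large $C_*$,
$$M_u(x,r)\ge cC_*r^s. \tag{A.4}$$

Write $a_j(z,h)=h^j|\nabla^ju(z)|$. Where $M_u(z,h)>0$, let $\tau(z,h)$ be the ratio of the second largest of $a_0,\dots,a_p$ to the largest, with $\tau=0$ if $p=0$. We have $\tau\le\sum_{i<j}\min(a_i/a_j,a_j/a_i)$, omitting pairs with a zero member. Each ratio $a_j/a_i$ is a constant times $h^{j-i}$. Hence, along any geometric sequence of scales with ratio two,
$$\sum_h\tau(z,h)^\theta\le C_\theta\qquad(\theta>0). \tag{A.5}$$

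For a small constant $\delta$, (A.5) supplies an $R\in[10r,C_\delta r]$ with $\tau(x,R)\le\delta$. Change variables by sending every function $g$ to $R^{-s}g(x+Rz)$, and transport $\mu$ accordingly. Keep the same symbols, also for $e_K$. The seminorm $[\cdot]_s$ is unchanged, and $\mu$ is now supported in $B(0,1/10)$.

Let $k$ be the index of the largest $a_j(0,1)$, and put $T_0=\nabla^ku(0)$. Given $c_0\in(0,1/4)$, first take $\delta$ small and then $C_*$ large. By (A.4) and Taylor's theorem, on $B(0,1)$,
$$|T_0|\ge2,\qquad |\nabla^ku-T_0|\le c_0|T_0|,\qquad |\nabla^ju|\le c_0|T_0|\quad(k<j\le p). \tag{A.6}$$
The constant $c_0=c_0(s,d)$ is specified in Step 3. In particular, $M_u(z,h)\ge h^p$ for $z\in B(0,1)$ and $h\le1$.

Let $b$ run through the values $R^{-s}2^{-i}$, $i\ge1$, and define the disjoint sets
$$S_b=\{z\in B(0,1/10):\ b<e_K(z)\le2b,\ |u(z)|\le2b\}.$$
Separating off the region $e_K\le|u|$, we find that the original integral is at most
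$$1+4R^{2s}\sum_bb^2\mu(S_b). \tag{A.7}$$
For each $z\in S_b$, scaling down a function in the definition of $e_K$ gives a $g_z$ with
$$[g_z]_s\le1,\qquad g_z(z)=b,\qquad \mu(g_z^2)\le Kb^2.$$

*Step 2. Assigning points to cubes.* Consider half-open dyadic cubes $I$ of side $h_I\le h_0$, where $h_0$ is a sufficiently small dyadic constant.

Fix $b$ and $I$. The Taylor polynomials at the center of $I$ of the functions $g_z$, $z\in S_b\cap I$, form a bounded set in a space of dimension $D$. Choose from them a basis of their span whose absolute determinant is at least half the supremum. Let $g_1,g_2,\dots$ be the corresponding functions. By Cramer's rule, every polynomial in the set has coefficients of absolute value at most two in this basis. Put
$$E_{b,I}=\Big\{z\in I:\sum_i|g_i(z)|\ge b/4\Big\},\qquad\text{so that}\quad \mu(E_{b,I})\le16D^2K. \tag{A.8}$$

If $z\in(S_b\cap I)\setminus E_{b,I}$, subtract the appropriate combination of the $g_i$ from $g_z$. The resulting function $f$ has zero Taylor polynomial at the center of $I$, and
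$$[f]_s\le C,\qquad f(z)\ge b/2,\qquad \mu(f^2)\le CKb^2. \tag{A.9}$$
By Taylor's theorem, there is a constant $C_1$ such that the existence of this $f$ for a cube of side at most $2h$ implies $2b\le C_1h^s$. Consequently,
$$S_b\cap I\subset E_{b,I}\quad\text{if }C_1h_I^s<2b. \tag{A.10}$$

The points of $S_b$ belonging to some $E_{b,I}$ with $h_I=h_0$ have mass at most $CK$. Summed over $b$, they contribute at most $CK$ to (A.7). Denote the remaining set by $S_b'$.

For $z\in S_b'$, let $I(z)$ be the largest cube with $z\in E_{b,I(z)}$. It exists by (A.10). Its parent supplies a function satisfying (A.9), and so $2b\le C_1h_{I(z)}^s$. Thus $I(z)$ belongs to the family $\mathcal D$ of cubes of side at most $h_0$ that contain a point $z_I\in B(0,1/10)$ with $|u(z_I)|\le C_1h_I^s$.

Require $C_1h_0^\alpha<1$. If $k=0$, then (A.6) shows that $\mathcal D$ is empty, and the proof is finished. This covers $s\le1$. From now on, $1\le k\le p$.

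*Step 3. A surface measure.* Call $z$ *$h$-active* if $|u(z)|\le\max_{j\ge1}a_j(z,h)$. This property persists when $h$ increases. For $I\in\mathcal D$, the point $z_I$ is $h_I$-active, because $|u(z_I)|<h_I^p\le M_u(z_I,h_I)$.

We construct a measure $\vartheta$ on $B(0,1)$ and a constant $C_2$ such that
$$\vartheta\{B(z,h)\}\le Ch^{d-1}\quad\text{for all }z,h, \tag{A.11}$$
$$\vartheta\{B(z,C_2h)\}\ge ch^{d-1}\quad\text{if }z\in B(0,1/2)\text{ is }h\text{-active and }h\le h_0. \tag{A.12}$$

Fix $2D$ unit vectors in general position, so that no nonzero homogeneous polynomial of degree at most $p$ vanishes at $D$ of them. By compactness, $c_0$ can be chosen so that every symmetric tensor $T$ of order at most $p$ satisfies $|T(v,\dots,v)|\ge2c_0|T|$ for more than $D$ of these vectors. Call such vectors good for $T$. Any two tensors have a good vector in common.

If $v$ is good for $T_0$, then $\partial_v^ku$ has no zero in $B(0,1)$. Let $\Gamma_v$ be the union of the zero sets of $u,\partial_vu,\dots,\partial_v^{k-1}u$ in this ball. By Rolle's theorem, a line parallel to $v$ meets $\Gamma_v$ in at most $k^2$ points. Define
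$$\vartheta(A)=\sum_{v\text{ good for }T_0}\int_{v^\perp}\#\{A\cap\Gamma_v\cap(y+\mathbb Rv)\}\,dy.$$
Then (A.11) holds.

Now let $z$ be as in (A.12), and fix a small $\delta'$. By (A.5), for a suitable $C_2$ there is an $h'\in[h,C_2h/2]$ with $\tau(z,h')\le\delta'$. Let $l$ be the index of the largest $a_j(z,h')$. Activity gives $l\ge1$, and (A.6) gives $l\le k$. Choose $v$ good for both $T_0$ and $T=\nabla^lu(z)$. For $|w|\le2h'$, Taylor's theorem and $M_u(z,h')\ge(h')^p$ give
$$\partial_v^{l-1}u(z+w)=T(v,\dots,v,w)+O\big[\{\delta'+(h')^\alpha\}h'|T|\big].$$
Take $\delta'$ and then $h_0$ small. For every $y\perp v$ with $|y|\le c_0h'$, the left side has opposite signs at $w=y\pm h'v$. Each of these lines therefore meets $\Gamma_v$ in $B(z,2h')$. This proves (A.12).

Put $B_I=B(z_I,C_2h_I)$. For a fixed side $h$, these balls have bounded overlap. Hence $\mathcal D$ contains at most $Ch^{1-d}$ cubes of side $h$. Apply this with $h$ of order $b^{1/s}$, and use (A.8) and (A.10), to obtain
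$$\mu(S_b')\le\min\{n,\ CKb^{-(d-1)/s}\}.$$
If $d>2s+1$, splitting the sum at $b=n^{-s/(d-1)}$ gives $\sum_bb^2\mu(S_b')\le CKn^{1-2s/(d-1)}$. Since $R\le Cr$, this proves the lemma in that case.

It remains to show that, for $d\le2s+1$,
$$\sum_bb^2\mu(S_b')\le CK. \tag{A.13}$$

*Step 4. Most cubes are flat.* For $I\in\mathcal D$, define $\eta_I>0$ by
$$\eta_I^2=\frac1{\vartheta(B_I)}\int_{B_I}\{\tau(y,h_I)+h_I^\alpha\}^{2/p}\,d\vartheta(y).$$
By (A.12), bounded overlap and (A.5),
$$\sum_{I\in\mathcal D}\eta_I^2h_I^{d-1}\le C\int\sum_{h\le h_0}\{\tau(y,h)+h^\alpha\}^{2/p}\,d\vartheta(y)\le C. \tag{A.14}$$

Write $h=h_I$, $\eta=\eta_I$ and $B_I^*=B\{z_I,(C_2+\sqrt d+3)h\}$. We claim that, if $\eta$ is below a small constant, there is a hyperplane $H$ with two properties:

(i) if $z\in B_I^*$ and $|u(z)|\le C_1h^s$, then $\operatorname{dist}(z,H)\le C\eta h$;

(ii) every point of $H\cap B_I^*$ is $C\eta h$-active.

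Put $\epsilon=(2\eta^2)^{p/2}$. By Markov's inequality, $\tau(y,h)+h^\alpha\le\epsilon$ on a subset of $B_I$ with $\vartheta$-measure at least $ch^{d-1}$. For $0<t<1$, (A.11) shows that the part of $B_I$ within $th$ of an affine subspace of dimension at most $d-2$ has measure at most $Cth^{d-1}$. We can therefore choose $y_1,\dots,y_d$ in the subset, each after the first at distance at least $ch$ from the affine hull of its predecessors. Let $H$ be their affine hull.

Let $l$ be the index of the largest $a_j(y_1,h)$. Put $T=\nabla^lu(y_1)$ and $M=h^l|T|\ge h^p$, so that $h^s\le\epsilon M$. With $F(z)=T(z-y_1,\dots,z-y_1)/l!$, Taylor's theorem gives
$$h^j|\nabla^j(u-F)|\le C\epsilon M\quad\text{on }B_I^*,\qquad 0\le j\le p. \tag{A.15}$$
For small $\epsilon$, the activity of $z_I$ excludes $l=0$. Also, throughout $B_I^*$, we have $a_l(\cdot,h)\ge M/2$ and $a_j(\cdot,h)\le CM$ for all $j$.

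Since $\tau(y_i,h)\le\epsilon$, the index $l$ must be the dominant one at each $y_i$, and $a_{l-1}(y_i,h)\le C\epsilon M$. By (A.15),
$$|T(y_i-y_1,\cdot,\dots,\cdot)|\le C\epsilon h|T|.$$
The vectors $(y_i-y_1)/h$, $i\ge2$, form a uniformly well-conditioned basis of the directions of $H$. By symmetry, $T$ thus differs by at most $C\epsilon|T|$ from a multiple of the $l$th tensor power of the unit normal to $H$. It follows that, on $B_I^*$,
$$|u(z)|=M'\{\operatorname{dist}(z,H)/h\}^l+O(\epsilon M),\qquad cM\le M'\le CM.$$
As $\epsilon\le C\eta^l$, this proves (i). Together with $a_l(\cdot,h)\ge M/2$, it also proves (ii).

*Step 5. Summation.* Let $C_3$ be a large constant. First consider the points $z\in S_b'$ whose cube $I=I(z)$ satisfies $b<C_3\eta_Ih_I^s$. By (A.8), (A.14) and $2s\ge d-1$, their contribution to (A.13) is at most
$$CK\sum_{I\in\mathcal D}\ \sum_{b<C_3\eta_Ih_I^s}b^2\le CK\sum_{I\in\mathcal D}\eta_I^2h_I^{2s}\le CK.$$

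Now let $z\in S_b'$ satisfy $b\ge C_3\eta h^s$, where $h$ and $\eta$ belong to $I=I(z)$. Since $2b\le C_1h^s$, Step 4 applies when $C_3$ is large. The function $f$ supplied by the parent of $I$ satisfies (A.9), and $|\nabla f|\le Ch^{s-1}$ on $B_I^*$.

Put $\rho_b=c_1b^{1/s}$, with $c_1$ small enough that $\rho_b\le h$. Note that
$$\eta h^s\le b/C_3,\qquad \eta h\le Cb^{1/s}/C_3. \tag{A.16}$$
We choose $C_3$ after $c_1$ and the constant $c_2$ below.

Let $z^\circ$ be the projection of $z$ on $H$. By (i) and (A.16), $|z-z^\circ|\le\rho_b$ and $f(z^\circ)\ge b/4$. Let $y$ maximize the absolute value of the Taylor polynomial of $f$ at $z^\circ$ over $H\cap B(z^\circ,\rho_b)$. By equivalence of norms on polynomials, that absolute value is at least $b/8$ on $H\cap B(y,2c_2\rho_b)$, for some $c_2=c_2(s,d)\le1/2$. The Taylor remainder there is at most $b/32$ if $c_1$ is small.

Projecting on $H$ once more, and using (i) and (A.16), we get $|f|\ge b/16$ on $B(y,2c_2\rho_b)\cap\{|u|\le2b\}$. Set $U=B(y,c_2\rho_b)$, and let $2U$ be the concentric ball with twice the radius. Then
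$$\mu(2U\cap\{|u|\le2b\})\le CK,\qquad \vartheta(U)\ge c\rho_b^{d-1}\ge cb^2. \tag{A.17}$$
The first bound follows from (A.9). For the second, (ii) and (A.16) show that $y$ is $(c_2\rho_b/C_2)$-active. Then use (A.12), $b\le1$ and $d-1\le2s$.

For each $b$, choose a maximal disjoint family of the balls $U$ so obtained. For a chosen ball with center $y$, put $A_U=S_b\cap B(y,4\rho_b)$. These sets cover all the points under consideration. By (A.8) and (A.10), $\mu(A_U)\le CK$. By (A.17), the remaining contribution to (A.13) is at most
$$C\sum_U\vartheta(U)\mu(A_U)=C\int\sum_{U\ni y}\mu(A_U)\,d\vartheta(y). \tag{A.18}$$

A point $y$ lies in at most one chosen ball for each $b$. Let $U_0$, with level $b_0$, be the largest chosen ball containing it. Only boundedly many levels $b\le b_0$ satisfy $5\rho_b>c_2\rho_{b_0}$, and each adds at most $CK$ to the integrand. For all smaller levels, the sets $A_U$ are disjoint subsets of $2U_0\cap\{|u|\le2b_0\}$. Their total mass is at most $CK$ by (A.17).

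The integrand in (A.18) is therefore at most $CK$. The total mass of $\vartheta$ is bounded by (A.11), so (A.13) follows. □

**Proof of Theorem 3.1.** Apply (A.2) at $x$, with $\mu=\mu_{r_*}$ and $a=b=\omega_{r_*}\le C_*\bar\omega$. The resulting $w$ satisfies $\|w\|_\mu\le C_*\bar\omega$ and
$$\omega(x;\nu)\le C_*\bar\omega+\sup_{g\in\mathcal G}|\mu(gw)|.$$
Lemmas A.2 and A.3 give, for every $s$ and $d$,
$$E\,\omega(x;\nu)^2\le CZ_{r_*}\bar\omega^2. \tag{A.19}$$
In the stated range, $Z_{r_*}=1$. This proves (6), and Lemma A.1 gives (4). □

**Proof of Theorem 3.2(a).** Define $r\le1$ by
$$r^{2-2s}=r^{2s}n^{1-2s/(d-1)}.$$
Both sides equal $n^{\zeta_+}$. By Lemma A.1, it suffices to show that $E\omega(x;\nu)^2\le Cn^{\zeta_+}\bar\omega^2$. If $r_*\le r$, this follows from (A.19). Assume $r<r_*$, and let $c_3$ be a small constant.

Suppose first that $\bar\omega\le c_3r^s$. Take $\bar w$ from (A.2) at $x$, with $\mu=nP$ and $a=b=\bar\omega$. Put $w=\bar w/\phi_r$ on $\{\phi_r>0\}$, so that $\|w\|_{\mu_r}\le\bar\omega$. For $g\in\mathcal G$, apply (A.2) to $g\phi_r$ and use (A.1). This gives
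$$|g(x)|\le C\bar\omega\{r^{1-s}+r^{-s}|g(x)|\}+|\mu_r(gw)|.$$
For small $c_3$, the term containing $|g(x)|$ can be absorbed on the left. Lemmas A.2 and A.3 then give the required bound.

Suppose next that $\bar\omega>c_3r^s$. Let $\omega^{(1)}$ be the modulus for smoothness one, so that $\omega\le\omega^{(1)}$. Put $b=\omega^{(1)}(x;nP)/2$. A function with Lipschitz constant one and value at least $b$ at $x$ is at least $b/2$ on $B(x,b/2)$. Hence $nP\{B(x,b/2)\}\le4b^{-2}$. The function $cb^s\phi_{b/2}$ now shows that $\bar\omega\ge cb^s$. Applying (6) with smoothness one, we obtain
$$E\omega(x;\nu)^2\le Cb^2\le C\bar\omega^{2/s}\le Cr^{2-2s}\bar\omega^2.\qquad\square$$

The lower bounds use a prior that perturbs the design and the regression function together, a device taken from Robins and Ritov (1997) and Robins et al. (2009). Write $\zeta=\zeta_-$.

**Lemma A.4.** *Let $s>1$, $d>2s+1$ and $0<r\le1$. There are $\theta_r>0$ and $N_r$ with the following property. Let $n\ge N\ge N_r$ be integers, and put $\rho=N^{-\zeta/(2\gamma)}$. Let $P_0$ be a probability measure with $P_0\{B(x,r)\}=0$. For every estimator $\tilde m$, there are a probability measure $P_1$ and a function $m$ with $\|m\|\le L$ such that:*

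(i) *$P_1$ has a density bounded by $CN^d$, supported in $\{z:\rho/2\le|z-x|\le C\rho\}$;*

(ii) *$\omega(x;NP_1)^2\le C\rho^2N^{-\zeta}$;*

(iii) *with $n$ observations and design distribution $(N/n)P_1+(1-N/n)P_0$, the event $|\tilde m-m(x)|\ge\theta_r\rho$ has probability at least $1/4$.*

**Proof.** Write $z=(y,t)\in\mathbb R^{d-1}\times\mathbb R$, and translate so that $x=(0,\rho)$. Put $a=N^{(\zeta-1)/2}$ and $h=a^{1/s}$. The definition of $\zeta$ gives
$$(\rho/h)^{d-1}=N^{1+\zeta}.$$
Let $y_1,\dots,y_Q$ be the nonzero points of $h\mathbb Z^{d-1}\cap[-\rho,\rho]^{d-1}$. For large $N$, we have $Q\ge N^{1+\zeta}$ and $a\le h\le\rho/4$.

Let $\xi_1,\dots,\xi_Q$ be independent, taking the values $0,1,-1$ with probabilities $1/2,1/4,1/4$. Let $P_\xi$ put mass $1/2$ at the origin and mass $(1+\kappa\xi_k)/(4Q)$ at $(y_k,\kappa a)$, for $\kappa=\pm1$. We call these two atoms site $k$. Let $P'_\xi$ be the convolution of $P_\xi$ with the uniform distribution on $B(0,1/N)$. For large $N$, it satisfies (i) and is supported in $B(x,r/2)$.

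Define
$$m_\xi(y,t)=\theta_r\phi_r(y,t)\Big[t-2a\sum_k\xi_k\,\phi\{2(y-y_k)/h,0\}\Big].$$
The bumps have disjoint interiors and $a=h^s$. By (A.1), we can choose $0<\theta_r\le\sigma/4$, independently of $N$ and $\xi$, so that $\|m_\xi\|\le L$. We have $m_\xi(x)=\theta_r\rho$, while $m_\xi$ vanishes at the origin and $P_0$-almost everywhere. At every other atom of positive mass,
$$m_\xi(y_k,\kappa a)=\theta_ra(\kappa-2\xi_k)\in\{-\theta_ra,\theta_ra\}.$$

Call $\xi$ regular if at least $Q/4$ of its entries are zero. This has probability tending to one. We verify (ii) for $P_1=P'_\xi$ with $\xi$ regular.

If $\|g\|\le1$ and $NP'_\xi(g^2)\le1$, then $NP_\xi(g^2)\le4$. Thus $|g|\le CN^{-1/2}$ at the origin and at both atoms of some site with $\xi_k=0$. Somewhere between these two atoms, $|\partial_tg|\le CN^{-1/2}/a=C\rho^\gamma$. Since $\nabla g$ is Hölder continuous of order $\gamma$ with constant one,
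$$|g(x)|\le CN^{-1/2}+C\rho^{1+\gamma}\le C\rho N^{-\zeta/2}.$$

For (iii), compare the two mixtures over $\xi$ having $P_1=P'_\xi$ and regression functions $m_\xi$ and $-m_\xi$. Reveal which observations come from $P_0$, and the atom from which each other observation arises. Replace the regression value at each of the latter observations by the value at its atom. On average this changes $N$ means, each by at most $L/N$. The effect on either mixture is therefore $O(N^{-1/2})$ in total variation.

The revealed design has the same distribution in both mixtures. Given it, the $\xi_k$ remain independent, because its likelihood factors over the sites. If site $k$ is observed exactly once, on side $\kappa$, then $\xi_k$ is conditionally equal to $0$ or $\kappa$, each with probability $1/2$. The response mean is then $\pm\theta_ra$ with equal probabilities, in both mixtures. Such sites contribute nothing to the Kullback–Leibler divergence.

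By convexity, the other sites contribute at most $2\theta_r^2a^2/\sigma^2$ per observation. The expected number of observations that share a site is at most $N^2/(4Q)\le1/(4a^2)$. The total divergence is thus at most $\theta_r^2/(2\sigma^2)\le1/32$.

By Pinsker's inequality, the original mixtures are at total variation distance at most $1/8+o(1)$. The test based on the sign of $\tilde m$ therefore has average error probability at least $7/16-o(1)$. For some regular $\xi$ and one of the two signs, its error probability is at least $1/4$. This proves (iii). □

**Proof of Theorem 3.2(b) and (c).** For (b), apply Lemma A.4 with $r=1$ and $N=n$. The maximum risk of $\tilde m$ is at least $c\rho^2$, while Lemma A.1 gives $R_n(P_1,x)\le C\rho^2n^{-\zeta}$.

For (c), let $P^{(0)}$ be uniform on a unit ball whose center is at distance three from $x$, and put $n_0=1$. Given $P^{(i-1)}$, choose $r_i\le1/i$ such that $P^{(i-1)}\{B(x,r_i)\}=0$. Apply Lemma A.4 to $\tilde m_{n_i}$, with $P_0=P^{(i-1)}$, $N=N_i$ and $n_i=N_i^{d+1}$. Denote the resulting measure by $P_{1,i}$, and put
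$$P^{(i)}=N_i^{-d}P_{1,i}+(1-N_i^{-d})P^{(i-1)}.$$
Take $N_i$ so large that $P_{1,i}$ is supported in $B(x,r_i/2)$, that $n_i>n_{i-1}$, and that
$$N_i^{-d}\le\frac{2^{-i}}{8n_{i-1}},\qquad \theta_{r_i}^2N_i^\zeta\ge i\,n_i^{\zeta/(d+2)}.$$

The measures $P^{(i)}$ converge in total variation to a probability measure $P$. Its components have disjoint supports and, after weighting, uniformly bounded densities. Hence $P$ has a bounded density, and its support is compact and contains $x$.

The total variation distance between $P$ and $P^{(i)}$ is at most $1/(8n_i)$. The event in Lemma A.4(iii) thus has probability at least $1/8$ under $P$. Writing $\rho_i$ for the value of $\rho$ at stage $i$, we obtain
$$r_{n_i}(\tilde m_{n_i};P,x)\ge\theta_{r_i}^2\rho_i^2/8.$$
Moreover, $n_iP\ge N_iP_{1,i}/2$. Lemmas A.1 and A.4(ii) give $R_{n_i}(P,x)\le C\rho_i^2N_i^{-\zeta}$. The ratio of the two risks is at least $c\,i\,n_i^{\zeta/(d+2)}$, which proves (5). □
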